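# The Worst-Case Tail of Randomized Bregman Coordinate Descent on Convex Problems Is Log-Normal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized Bregman coordinate descent (RBCD) method of Gao, Lu, Liu and Chu solves a convex, block-wise relatively smooth composite problem to expected accuracy $\varepsilon$ in $O(nR/\varepsilon)$ iterations. Here $n$ is the number of blocks, and $R$ bounds the initial objective gap plus the initial Bregman distance to a solution. We determine the cost of asking a single run to succeed with probability $1-\rho$. Markov's inequality charges a factor $1/\rho$, and the Euclidean theory suggests $\log(1/\rho)$. The correct factor is $\exp(\Theta(\sqrt{\log(1/\rho)}))$, with absolute constants. The upper bound holds for arbitrary reference functions and all constant stepsizes $\alpha_i\le 1/L_i$. The lower bound comes from an explicit smooth problem with the Boltzmann–Shannon entropy as reference function. It holds for every $n\ge2$, for a common stepsize between $1/(2L)$ and $1/L$, and for $\exp(-\log^2(R/\varepsilon))\le\rho\le\rho_0$, where $\rho_0$ is an absolute constant. In particular, no single-run guarantee of the form $(nR/\varepsilon)\,\mathrm{polylog}(1/\rho)$ is possible.

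## I. Introduction

We study the convex composite problem
$$\min_x\; F(x)\equiv f(x)+\sum_{i=1}^n r_i(x_i),\tag{1}$$
in which $f$ is smooth in its $i$-th block only relative to a reference function $h_i$. Relative smoothness was introduced in [3]–[5] for objectives without a Lipschitz gradient. Hanzely and Richtárik [2] brought it to randomized coordinate methods for smooth problems. Gao, Lu, Liu and Chu [1] treated the composite problem (1) and obtained an $O(n/k)$ bound on the *expected* error of their RBCD method.

In the Euclidean theory, such bounds come with a guarantee for a single run. Building on [6], Richtárik and Takáč [7] and Lu and Xiao [8] proved that confidence $1-\rho$ costs only a factor $\log(1/\rho)$. Their constant involves the radius of the initial level set. The convex result of [1] generalizes Theorem 1 of [8], but [1] has no counterpart of the high-probability Theorem 2 of [8]. The level-set argument does not repair this. For the entropy, the Bregman radius of a level set is infinite as soon as the set touches the boundary in a coordinate where the solution is positive. To our knowledge, the only single-run bound available in terms of the initial distance is the one given by Markov's inequality. Table I summarizes the situation.

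| Source | Reference function | Initial quantity | Iterations of one run for accuracy $\varepsilon$, confidence $1-\rho$ |
|---|---|---|---|
| [7], [8] | Euclidean | $\bar R$, the larger of the gap and the squared level-set radius | $O\big((n\bar R/\varepsilon)(1+\log(1/\rho))\big)$ |
| [1], [2] with Markov's inequality | General | $R$ | $O\big(nR/(\varepsilon\rho)\big)$ |
| **Theorem 2** | General | $R$ | at most $\lceil(nR/\varepsilon)\,e^{C\sqrt{\log(1/\rho)}}\rceil$ |
| **Theorem 1** | Entropy | $R$ | at least $(nR/\varepsilon)\,e^{c\sqrt{\log(1/\rho)}}$ |

*Table I. Single-run bounds. The last row assumes $n\ge2$ and $\exp(-\log^2(R/\varepsilon))\le\rho\le\rho_0$.*

Existing lower bounds under relative smoothness concern the dependence on $\varepsilon$. Dragomir, Taylor, d'Aspremont and Bolte [9] showed that the $1/k$ rate of full-gradient Bregman methods is optimal, and Aguirre and Ostrovskii [10] proved an $\Omega(1/k)$ bound for the entropy on the simplex. Like [9], we exploit the fact that a relatively smooth function can be nearly nonsmooth. Confidence factors of the form $\exp(\log^\beta(1/\rho))$ have appeared for stochastic approximation with diminishing stepsizes [11]. Our setting differs in that the gradients are exact, the stepsizes are constant, and the objective never increases.

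Our contributions are as follows.

1. We construct entropy-smooth problems on which, for all sufficiently large $k$, the error of RBCD exceeds $\omega nR/k$ with probability at least $\exp(-C\log^2\omega)$. This holds for every $\omega\ge2$ and $n\ge 2$, and the problem depends on $\omega$ and $k$.
2. We prove that this probability is at most $\exp(-c\log^2\omega)$ for every problem of the class. The constant $c$ does not depend on $n$, on the dimension or on the reference functions.
3. We deduce the confidence factor $\exp(\Theta(\sqrt{\log(1/\rho)}))$ in the range stated in Table I. It is smaller than every power of $1/\rho$ and larger than every power of $\log(1/\rho)$.

We have not optimized the absolute constants, which are far apart. All proofs are in the Appendix.

## II. Preliminaries

**Notation.** For a convex function $\phi$, let $D_\phi(w,x)=\phi(w)-\phi(x)-\langle\nabla\phi(x),w-x\rangle$. The letters $c$ and $C$ denote positive absolute constants, and $\log$ is the natural logarithm. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_I$ for the indicator vector of a set $I$. We repeatedly use Ville's inequality: a nonnegative supermartingale $M_t$ satisfies $\mathbb P(\sup_tM_t\ge a)\le \mathbb E M_0/a$.

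**Problem formulation.** Let $\mathcal X=\prod_i\operatorname{dom}h_i$, let $\mathcal X^\circ$ be its interior, and put $r(x)=\sum_ir_i(x_i)$.

**Assumption 1.**

(i) Each $h_i$ is closed and convex, and it is strictly convex and differentiable on the interior of its domain. Each $r_i$ is proper, closed and convex.

(ii) The function $f$ is finite and convex on $\mathcal X$ and differentiable on $\mathcal X^\circ$. On $\mathcal X^\circ$, the function $L_ih_i(x_i)-f(x)$ is convex in $x_i$ when the other blocks are fixed.

(iii) $F$ attains its minimum $F^*$ over $\mathcal X$ at a point $x^*$.

(iv) The starting point $x^0$ lies in $\mathcal X^\circ\cap\operatorname{dom}r$, and the update (2) below is well defined and preserves this set.

## III. Randomized Bregman Coordinate Descent

Fix stepsizes $\alpha_i\in(0,1/L_i]$, and write $D_i=D_{h_i}/\alpha_i$. At iteration $k$, RBCD draws $i=i_k$ uniformly from $\{1,\dots,n\}$, independently of the past. It leaves the other blocks unchanged and sets
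$$x_i^{k+1}=\operatorname*{argmin}_{w_i}\ \langle\nabla_if(x^k),w_i-x_i^k\rangle+D_i(w_i,x^k_i)+r_i(w_i).\tag{2}$$
The stepsize of [1] is $(1+\theta_i)/(2L_i)$, where $\theta_i\in[0,1]$ is the symmetry coefficient of $h_i$. It is therefore covered, and for the entropy it equals $1/(2L_i)$.

Define the gap and the potential
$$g(x)=F(x)-F^*,\qquad V(x)=g(x)+\sum_iD_i(x_i^*,x_i).\tag{3}$$
Throughout, $R$ is an upper bound on $V(x^0)$. For the stepsize of [1], the sum in (3) is within a factor two of the distance $D_H(x^*,x)$ used there. For $w\in\mathcal X\cap\operatorname{dom}r$, put
$$b_i(w,x)=\langle\nabla_if(x),w_i-x_i\rangle+r_i(w_i)-r_i(x_i).$$
The next lemma is the standard analysis of [1], [2], [8], in the block-by-block form that we need.

**Lemma 1.** *If $x^+$ is obtained from $x$ by updating block $i$, then*
$$F(x^+)+D_i(w_i,x_i^+)\le F(x)+D_i(w_i,x_i)+b_i(w,x).\tag{4}$$
*Moreover,*
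$$\sum_ib_i(w,x)=F(w)-F(x)-D_f(w,x).\tag{5}$$
*Consequently $F(x^k)$ is nonincreasing, and*
$$\mathbb E\,g(x^k)\le \frac{n}{n+k}V(x^0).\tag{6}$$

The potential $V$ decreases only on average. The rest of the paper determines how large it can become on a single run, and how much this delays the method.

## IV. Lower Bound for RBCD

Our example is a sum of copies of one function on $\mathbb R_+^2$, the perspective of a one-sided Huber function:
$$\Psi(y,w)=\begin{cases}0,&y\le2w,\\ (y-2w)^2/(2w),&2w<y<3w,\\ y-\tfrac52w,&y\ge3w.\end{cases}$$
We call $\Psi$ *inactive* in the first case and *saturated* in the third. For $w>0$ we have $\partial_1\Psi\in[0,1]$ and $\partial_2\Psi\in[-\frac52,0]$. The gradient is $(0,0)$ when $\Psi$ is inactive and $(1,-\frac52)$ when it is saturated.

Fix an integer $J\ge1$, and set
$$Q=2^{11},\quad \eta=\tfrac1{50},\quad\kappa=22J,\quad m=1100\kappa,\quad\sigma=\tfrac12Q^{-J},\quad\ell_j=2^j.$$
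Let $\gamma_j=Q^{-j}$ for $1\le j\le J$, and let $\gamma_{J+1}\in(0,Q^{-J-1}]$ be a free parameter. For $1\le j\le J+1$, put $T_j=\kappa/\gamma_j$ and $\tau_j=4Q^{j-1}$.

Block 1 consists of the coordinates $a_0,\dots,a_J,p_1,\dots,p_J$, and block 2 consists of $z_1,\dots,z_J$. Each further block is a single coordinate on which $f$ does not depend. Let $r=0$, let each $h_i$ be the entropy $\sum x\log x$ of its block, and define
$$\begin{aligned}f={}&\eta\sum_{j=1}^J\Big[\Psi(a_j+p_j,z_j)+\Psi(3\sigma,p_j)\Big]\\&+\sum_{j=1}^J\gamma_j\Psi(\ell_j+4a_j+z_j,\,6a_{j-1})+\gamma_{J+1}\Psi(\ell_{J+1},6a_J).\end{aligned}\tag{7}$$
We call the two terms in brackets the $j$-th *coupling* and the $j$-th *timer*. The term with coefficient $\gamma_j$ is the $j$-th *link*.

Let $x^*$ have $a_j=z_j=\ell_j$ and $p_j=3\sigma/2$, with any remaining coordinates equal to $1$. Let $x^0$ agree with $x^*$, except that
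$$a_0=e^{-20\kappa},\qquad p_j=\exp(-3\kappa-T_j/20).$$
In the next two lemmas, all stepsizes equal $1$.

**Lemma 2.** *The function (7) is convex, and $\frac12\sum_ih_i-f$ is convex. Moreover $f(x^*)=\min f=0$ and $V(x^0)\le22\kappa$.*

The example works as a relay. While $a_{j-1}$ is near zero, link $j$ slowly pushes $a_j$ and $z_j$ toward zero. Timer $j$ then activates coupling $j$. If block 2 happens not to be selected during the next $m$ updates of block 1, the coupling drives $a_j$ so close to zero that it stays there long enough to start the next stage. Each stage costs probability $2^{-O(J)}$ and doubles the scale $\ell_j$.

**Lemma 3.** *There is an event of probability at least $2^{-mJ-1}$, determined by the order in which blocks 1 and 2 are selected, with the following property. On this event, $f>2^J\gamma_{J+1}$ at every iterate preceded by at most $T_{J+1}$ updates of block 1.*

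Rescaling the example gives the lower bound.

**Theorem 1.** *Let $n\ge2$, $J\ge1$, $\alpha\in[\frac12,1]$ and $0<\varepsilon\le2^{-30J}R$. There is a problem in dimension $3J+n-1$ that satisfies Assumption 1 with $r=0$, entropy reference functions and $L_i=1$, and for which RBCD with stepsizes $\alpha_i=\alpha$ has $V(x^0)\le R$ and*
$$\mathbb P\big(g(x^k)>\varepsilon\big)\ge2^{-25000J^2}\qquad\text{for all }k\le\frac{2^J}{88}\cdot\frac{nR}{\varepsilon}.$$

## V. Tail Analysis of RBCD

We now show that the example is essentially the worst one. Normalize $R=1$. Let $N$ be a real number larger than a suitable absolute constant $N_0$, and put
$$W=N^{16},\qquad A=\frac{4W}{\log N}.$$

Since $V$ is a supermartingale, it passes from $W$ to $2W$ with probability at most $1/2$. We improve this to a negative power of $W$. The idea is to average the objective over a range of scales of logarithmic length $\log N$. Whatever the reference functions are, the average is smooth relative to the *entropy*, with constant $A\ll W$. The convex conjugate of the entropy then supplies an exponential moment.

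**Lemma 4.** *Let $y\in\mathcal X^\circ\cap\operatorname{dom}r$ satisfy $g(y)\le1$ and $V(y)\le2W$.*

*(a) There is $\zeta\in\mathbb R^n$ with $\|\zeta\|_\infty\le2\sqrt{AN^3g(y)}$ such that the following holds for every $x\in\mathcal X^\circ\cap\operatorname{dom}r$. With $\beta_i=\min\{b_i(x^*,x)-b_i(y,x),\,3W\}$,*
$$\frac1n\sum_i\exp\Big(\frac{e^{-\zeta_i/A}\beta_i}{2A}\Big)\le\exp\Big(\frac{N^3D_f(y,x)}{2An}\Big).$$

*(b) For each integer $l\ge1$, at most $2^{-l}\big(g(y)+D_f(x^*,y)\big)/A$ blocks satisfy $b_i(x^*,y)\ge(2l+4)A$.*

Part (a) controls the probability that $V$ doubles, and part (b) controls the overshoot when it does.

**Lemma 5.** *Suppose that $g(x^0)\le1$ and $V(x^0)\le W$. Let $T'$ be the first time at which $V(x^t)>2W$, and let $s=(\log W)/320$. Then*
$$\mathbb E\Big[\big(V(x^{T'})/W\big)^{s};\ T'<\infty\Big]\le1.$$

Iterating Lemma 5 gives the upper bound.

**Theorem 2.** *Under Assumption 1, for stepsizes $\alpha_i\le1/L_i$ and $V(x^0)\le R$,*
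$$\mathbb P\Big(g(x^k)>\omega\,\frac{nR}{k}\Big)\le\exp(-c\log^2\omega)\qquad\text{for all }k\ge1,\ \omega\ge1.$$

Fix $n$ and $R$, and consider all problems and stepsizes covered by Theorem 2. Let $P(\omega)$ be the supremum of the probability above over this class and over $k$. Let $K(\varepsilon,\rho)$ be the least $k$ for which $\mathbb P(g(x^k)>\varepsilon)\le\rho$ throughout the class.

**Corollary 1.** *Let $n\ge2$. Then $e^{-C\log^2\omega}\le P(\omega)\le e^{-c\log^2\omega}$ for all $\omega\ge2$. For $0<\varepsilon<R$,*
$$\frac{nR}\varepsilon\,e^{c\sqrt{\log(1/\rho)}}\le K(\varepsilon,\rho)\le\Big\lceil\frac{nR}\varepsilon\,e^{C\sqrt{\log(1/\rho)}}\Big\rceil.$$
*The right inequality holds for all $\rho\in(0,1)$. The left one holds for $\exp(-\log^2(R/\varepsilon))\le\rho\le\rho_0$, where $\rho_0>0$ is an absolute constant.*

**Remark 1.** The lower bound concerns one run. By (6) and the multiple-run argument of [7], [8], the best of $\lceil\log(1/\rho)\rceil$ independent runs of length $\lceil e\,nR/\varepsilon\rceil$ succeeds with probability at least $1-\rho$. Thus, in the worst case and in the range of Corollary 1, independent restarts beat one long run by a factor larger than any power of $\log(1/\rho)$ as $\rho\to0$.

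**Remark 2.** The heavy tail comes from the geometry, and not merely from using the initial distance in place of a level-set radius. For $h_i=\frac12\|\cdot\|^2$, a crude argument already gives confidence $1-\rho$ after $O((nR/\varepsilon)\log^3(2/\rho))$ iterations.

## VI. Conclusion

On convex problems, the expected $O(nR/k)$ rate of RBCD extends to a single run with a log-normal tail, and this order cannot be improved even for the entropy and two blocks. We leave open whether the lower bound persists when $\rho<\exp(-\log^2(R/\varepsilon))$. We also leave open whether structured objectives, such as the Kullback–Leibler regression problems tested in [1], have lighter tails.

## Appendix

### A. Proof of Lemma 1

Relative smoothness and $L_i\le1/\alpha_i$ give
$$f(x^+)\le f(x)+\langle\nabla_if(x),x_i^+-x_i\rangle+D_i(x_i^+,x_i).$$
The three-point inequality [12, Lemma 3.2] states that if $\phi$ is convex and $x_i^+$ minimizes $\phi+D_i(\cdot,x_i)$, then
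$$\phi(x_i^+)+D_i(x_i^+,x_i)\le\phi(w_i)+D_i(w_i,x_i)-D_i(w_i,x_i^+).$$
Taking $\phi=\langle\nabla_if(x),\cdot-x_i\rangle+r_i$ and adding the two inequalities proves (4). Identity (5) follows from the definition of $D_f$.

With $w=x$, inequality (4) shows that $F$ does not increase. With $w=x^*$, (4) and (5) give $\mathbb E V(x^{k+1})\le\mathbb EV(x^k)-\mathbb Eg(x^k)/n$. Summing, and using $V\ge g$ and the monotonicity of $g(x^k)$, proves (6). ∎

### B. Proof of Lemma 2

Along any line in the open orthant, each term of $f$ is $C^1$ and piecewise $C^2$. The second derivative of $\Psi(y,w)$ along the line vanishes unless $2w\le y\le3w$. In that region it is
$$0\le\frac{(\dot y-(y/w)\dot w)^2}{w}\le\frac{6\dot y^2}{y}+\frac{18\dot w^2}{w}.$$
Every argument of $\Psi$ in (7) has the form $y=y_0+\sum_k\lambda_kx_k$ with nonnegative coefficients. By Cauchy–Schwarz, $\dot y^2/y\le\sum_k\lambda_k\dot x_k^2/x_k$.

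Hence $0\le\ddot f\le\sum_k\Lambda_k\dot x_k^2/x_k$. The weight $\Lambda_k$ is $108\gamma_1$ for $a_0$, $6\eta+24\gamma_j+108\gamma_{j+1}$ for $a_j$, $24\eta$ for $p_j$, and $18\eta+6\gamma_j$ for $z_j$. All of these are below $1/2$. This proves both convexity claims, which extend to the boundary by continuity.

All terms are inactive at $x^*$, and $\Psi\ge0$, so $f(x^*)=\min f=0$. At $x^0$, only the timers and link 1 are nonzero. Since $\Psi(y,w)\le y$, we get $f(x^0)\le3\eta\sigma J+12\gamma_1\le\kappa$.

The coordinate $a_0$ contributes at most $20\kappa$ to the Bregman distance. The coordinate $p_j$ contributes at most $\frac32\sigma(3\kappa+T_j/20)\le\sigma T_j$, and $\sum_{j\le J}\sigma T_j\le2\sigma\kappa Q^J=\kappa$. Thus $V(x^0)\le22\kappa$. ∎

### C. Proof of Lemma 3

**The event.** Call the part of the run after exactly $t$ updates of block 1 *period $t$*. Let $G_t$ be the number of updates of block 2 in period $t$. The $G_t$ are independent, with $\mathbb P(G_t=s)=2^{-s-1}$ for $s\ge0$, mean $1$ and variance $2$. Consider the following conditions.

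- (E1) $G_t=0$ whenever $T_j\le t<T_j+m$ for some $1\le j\le J$.
- (E2) $G_0+\dots+G_t\le2t+6$ for every $t\ge0$.
- (E3) $\sum_{\tau_j\le t<T_j}G_t\ge T_j/2$ for every $1\le j\le J$.

Since $m\le T_j$, the intervals in (E1) are disjoint, and (E1) has probability $2^{-mJ}$. Condition on it.

We have $\mathbb E(3/2)^{G_t}\le2\le(3/2)^2$, so $(3/2)^{G_0+\dots+G_t-2(t+1)}$ is a supermartingale. Therefore (E2) fails with probability at most $(2/3)^4<1/5$.

The $j$-th sum in (E3) contains at least $T_j-\tau_j-(j-1)m\ge0.9\,T_j$ unconstrained terms. By Chebyshev's inequality, (E3) fails with probability at most $\sum_j12.5/T_j<0.01$. Thus all three conditions hold with probability at least $2^{-mJ-1}$. We assume them from now on.

**The dynamics.** An update multiplies each coordinate of the selected block by the exponential of minus its partial derivative. Put $u_j=\log(\ell_j/a_j)$ and $v_j=\log(\ell_j/z_j)$. The values $u_j(t)$ and $p_j(t)$ are constant during period $t$. The increments, listed by the term of (7) that causes them, are as follows.

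| Quantity | Updated with | Contributions to the increment |
|---|---|---|
| $u_j$ | block 1 | coupling $j$: $[0,\eta]$; link $j$: $[0,4\gamma_j]$; link $j+1$: $[-15\gamma_{j+1},0]$ |
| $v_j$ | block 2 | coupling $j$: $[-\frac52\eta,0]$; link $j$: $[0,\gamma_j]$ |
| $\log p_j$ | block 1 | coupling $j$: $[-\eta,0]$; timer $j$: $[0,\frac1{20}]$ |

An inactive term contributes $0$, and a saturated term contributes the other endpoint of its interval. Only link 1 acts on $u_0$. Timer $j$ is saturated when $p_j\le\sigma$. Link $j$ is saturated when $u_{j-1}\ge3$, because then $18a_{j-1}\le\ell_j$.

We prove by induction on $j=0,\dots,J$ that
$$u_j(t)\ge3\qquad\text{for }\tau_{j+1}\le t\le T_{j+1}.\tag{8}$$
For $j=0$, we have $u_0(t)\ge20\kappa-15\gamma_1t\ge5\kappa$. Now let $1\le j\le J$ and assume (8) for $j-1$. Then link $j$ is saturated in periods $\tau_j,\dots,T_j$.

*Step 1: the link keeps $a_j$ small until period $2T_j$.* For all $t\ge0$,
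$$u_j(t)\ge4\gamma_j\big(\min\{t,T_j\}-\tau_j\big)-15\gamma_{j+1}t.$$
Since $\gamma_j\tau_j=4/Q$ and $15\gamma_{j+1}\le\gamma_j$, it follows that
$$u_j(t)\ge3\gamma_jt-\frac{16}Q\quad(t\le T_j),\qquad u_j(t)\ge\gamma_jt-\frac{16}Q\quad(t\le2T_j).\tag{9}$$
As $\gamma_j\tau_{j+1}=4$, this proves (8) for $\tau_{j+1}\le t\le2T_j$.

*Step 2: the coupling is inactive through period $T_j$.* During a period $t\le T_j$, condition (E2) gives $v_j\le\gamma_j(2t+6)\le3\kappa$. Combining this with (9) gives $v_j-u_j\le22/Q$, so $a_j\le\frac32z_j$. Also $p_j(t)\le e^{-3\kappa}\le z_j/2$. Hence $a_j+p_j\le2z_j$, as claimed.

Since $e^{-3\kappa}\le\sigma$, the timer is saturated during all these periods, and so $p_j(T_j)=e^{-3\kappa}$. By (E3), $v_j\ge\gamma_jT_j/2=\kappa/2$ at the start of period $T_j$. At that moment,
$$z_j\le2^Je^{-11J}\le\sigma/6.$$

*Step 3: the uninterrupted updates.* By (E1), $z_j$ does not change during the next $m$ updates of block 1. Each of them multiplies $p_j$ by at least $e^{3/100}$ if $p_j\le\sigma$, and by at least $e^{-1/50}$ in any case. So $p_j$ exceeds $\sigma$ within $100\kappa$ updates and stays above $\sigma/2\ge3z_j$ for the rest of these $m$ updates.

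The coupling is therefore saturated in the last $1000\kappa$ of them, and it contributes at least $20\kappa$ to $u_j$. For $T_j+m\le t\le T_{j+1}$, we obtain
$$u_j(t)\ge20\kappa-15\gamma_{j+1}t\ge5\kappa.$$
Since $T_j+m\le2T_j$, this completes the induction.

**The gap.** In period $\lfloor T_{J+1}\rfloor\ge\tau_{J+1}$, (8) shows that the last link is saturated. Hence
$$f\ge\gamma_{J+1}(\ell_{J+1}-15a_J)\ge2^J\gamma_{J+1}(2-15e^{-3})>2^J\gamma_{J+1}.$$
By monotonicity, the same bound holds at all earlier iterates. ∎

### D. Proof of Theorem 1

Take $\gamma_{J+1}=22\kappa\varepsilon/(2^JR)$. This is admissible, because $484J\,2^{-31J}\le2^{-11J-11}$ for all $J\ge1$. It gives $T_{J+1}=2^JR/(22\varepsilon)$.

Let $\lambda=\alpha R/(22\kappa)$, and consider the objective $(\lambda/\alpha)f(x/\lambda)$ with starting point $\lambda x^0$. By Lemma 2, it is smooth relative to the entropy with constant $1/(2\alpha)\le1$. Its iterates with stepsize $\alpha$ are $\lambda$ times the iterates of Lemma 3. Both $g$ and $V$ are multiplied by $\lambda/\alpha=R/(22\kappa)$. So the initial potential is at most $R$, and the threshold in Lemma 3 becomes $\varepsilon$.

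The number of the first $k$ indices that lie in $\{1,2\}$ has mean $2k/n$. With probability at least $1/2$, it is at most $4k/n\le T_{J+1}$. This number is independent of the order in which blocks 1 and 2 occur. Therefore
$$\mathbb P(g(x^k)>\varepsilon)\ge2^{-mJ-2}\ge2^{-25000J^2}.\qquad∎$$

### E. Proof of Lemma 4

**Restriction to a cube.** For $t\in[0,1]^n$, let $y(t)$ have blocks $y_i+t_i(x_i^*-y_i)$. Define
$$G(t)=f(y(t))+\sum_i\big[(1-t_i)r_i(y_i)+t_ir_i(x_i^*)\big]-F^*,\qquad\psi_i(t_i)=D_i(y_i(t),y_i).$$
The function $G$ is convex, with $G(0)=g(y)$ and $G(\mathbf 1)=0$. Convexity of the $r_i$ gives $G(t)\ge g(y(t))\ge0$.

On $[0,1)^n$, the function $G$ is continuous and $\psi_i(t_i)-G(t)$ is convex in $t_i$. Each $\psi_i$ is convex and nondecreasing, and it is $C^1$ on $[0,1)$. Also $\sum_i\psi_i(1)\le2W$.

**Averaging over scales.** For $t\in[0,N]^n$, put
$$\Gamma(t)=\frac1{\log N}\int_{N^{-3}}^{N^{-2}}G(\lambda t)\frac{d\lambda}{\lambda^2},\qquad\mu=\frac1{\log N}\int_{N^{-3}}^{N^{-2}}\frac{d\lambda}{\lambda^2}\le N^3.$$
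Then $\Gamma$ is continuous, convex and nonnegative, and $\Gamma(\mathbf 1)\le\Gamma(0)=\mu g(y)$.

Let $\bar\psi_i$ be the same average of $\psi_i$. We have $\bar\psi_i'(s)=(\log N)^{-1}\int_{sN^{-3}}^{sN^{-2}}\psi_i'(\lambda)\,d\lambda/\lambda$, and $0\le\psi_i'\le2\psi_i(1)$ on $[0,\frac12]$. Hence, for $0<s\le N$,
$$\bar\psi_i''(s)=\frac{\psi_i'(sN^{-2})-\psi_i'(sN^{-3})}{s\log N}\le\frac{A_i}s,\qquad A_i:=\frac{2\psi_i(1)}{\log N}.$$
Thus $A_it_i\log t_i-\Gamma(t)$ is convex in $t_i$, and $\sum_iA_i\le A$. We claim that
$$A\sum_it_i\log t_i-\Gamma(t)\quad\text{is jointly convex on }[0,N]^n.\tag{10}$$

To see this, convolve $\Gamma$ with a smooth probability density supported in $[-\vartheta,\vartheta]^n$. On $(\vartheta,N-\vartheta)^n$, the resulting Hessian $\mathsf H$ is positive semidefinite, with $\mathsf H_{ii}\le A_i/(t_i-\vartheta)$. By the Cauchy–Schwarz argument used for Euclidean block constants in [6],
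$$v^\top\mathsf Hv\le\Big(\sum_i|v_i|\sqrt{\mathsf H_{ii}}\Big)^2\le A\sum_i\frac{v_i^2}{t_i-\vartheta}.$$
Letting $\vartheta\to0$ proves (10), which extends to the boundary by continuity.

**Proof of (a).** Put $\chi(s)=s\log s-s+1\le(s-1)^2$. A subgradient of the function (10) at $\mathbf 1$ yields a vector $\zeta$ with
$$0\le\Gamma(t)\le\mu g(y)+\langle\zeta,t-\mathbf 1\rangle+A\sum_i\chi(t_i).\tag{11}$$
Varying only $t_i$ gives $|\zeta_i|\le N^3g(y)/\tau+A\tau$ for all $\tau\in(0,1]$. Minimizing over $\tau$ gives the stated bound on $\zeta$. In particular, $|\zeta_i|\le A/2\le W$ for large $N$.

Let $q=D_f(y,x)$. The tangent plane of $f$ at $x$ gives
$$G(t)\ge g(y)-q+\sum_it_i\big(b_i(x^*,x)-b_i(y,x)\big).\tag{12}$$
Averaging, and using $t\ge0$, we obtain $\Gamma(t)\ge\mu(g(y)-q)+\langle\beta,t\rangle$. Comparison with (11) gives
$$\sum_i\big[t_i\beta_i-(t_i-1)\zeta_i-A\chi(t_i)\big]\le N^3q.$$
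Choose $t_i=e^{(\beta_i-\zeta_i)/A}$, which is at most $e^{4W/A}=N$. The $i$-th bracket becomes
$$\zeta_i+A(t_i-1)\ge Ae^{-\zeta_i/A}\big(e^{\beta_i/A}-1\big).$$
Finally, $e^{\theta w}-1\le\theta(e^w-1)$ for $\theta\in[0,1]$ and all real $w$. Apply this with $\theta=e^{-\zeta_i/A}/2$ and $w=\beta_i/A$ to get
$$\sum_i\Big[\exp\Big(\frac{e^{-\zeta_i/A}\beta_i}{2A}\Big)-1\Big]\le\frac{N^3q}{2A}.$$
Dividing by $n$ and using $1+w\le e^w$ proves (a).

**Proof of (b).** Write $b_i=b_i(x^*,y)$ and $E=g(y)+D_f(x^*,y)$, so that $\sum_ib_i=-E$ by (5). Taking $x=y$ in (12) and averaging gives $\Gamma(t)\ge\langle b,t\rangle$.

Let $I$ be the set of blocks with $b_i\ge(2l+4)A$, and suppose that $\nu=|I|\ge1$. Put $\Phi(s,s')=\Gamma(s\mathbf 1_I+s'\mathbf 1_{I^c})$. For $0<s'\le1$, convexity of $\Gamma$ and (10) give, respectively,
$$\Phi(1,s'/2)\le\tfrac12\Phi(2,s')+\tfrac12\Gamma(0),$$
$$\Phi(2,s')\le2\Phi(1,s')-\Phi(0,s')+2\nu A\log2.$$
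Since $\Phi\ge0$ and $\Gamma(0)\le N^3\le A/2$, we obtain $\Phi(1,s'/2)\le\Phi(1,s')+\nu A$. Also $\Phi(1,1)\le A$. Therefore
$$(l+1)\nu A\ge\Phi(1,2^{-l})\ge(1-2^{-l})\sum_{i\in I}b_i-2^{-l}E\ge(l+2)\nu A-2^{-l}E.$$
Thus $\nu\le2^{-l}E/A$. ∎

### F. Proof of Lemma 5

Put $\delta=N^{-5}$, $B=W/N^4$ and $g_t=g(x^t)$.

**Phases.** For $l\ge0$, phase $l$ consists of the times $t$ with $(1-\delta)^{l+1}<g_t\le(1-\delta)^l$. The times with $g_t=0$ form one more phase. Each phase is an interval, because $g_t$ is nonincreasing. Let $y^t$ be the first iterate of the phase containing $t$. Then $F(y^t)-F(x^t)\le2\delta g_t$. Define
$$U_t=W+\sum_{j<t}b_{i_j}(x^*,x^j),\qquad Y_t=\sum_{j<t}b_{i_j}(y^j,x^j),\qquad q_t=D_f(y^t,x^t).$$
By (4), $U_t\ge V(x^t)\ge0$.

Consider an initial segment of a phase with first iterate $y$, and the updates of block $i$ in that segment. Let $\Delta_i$ be the total decrease of $F$ in these updates. Summing (4) over them gives
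$$\sum b_i(y,x^j)\ge-\Delta_i,\qquad\sum b_i(x^*,x^j)\ge-\Delta_i-D_i(x_i^*,y_i).\tag{13}$$
The total decrease of $F$ over the run is at most $1$, so $Y_t\ge-1$.

**Two supermartingales.** By (5), the conditional mean increment of $Y_t$ is at most $(2\delta g_t-q_t)/n$, and that of $U_t$ is at most $-g_t/n$. Thus
$$Z_t=1+Y_t+\frac1n\sum_{j<t}q_j+2\delta U_t$$
is a nonnegative supermartingale with $Z_0\le3\delta W$. Hence $\mathbb P(\sup_t Z_t>B)\le3/N$.

Let $T$ be the first time at which $U_t>2W$. Then $T\le T'$. For $t<T$, Lemma 4(a) applies with $y=y^t$ and $x=x^t$. It gives vectors $\zeta^t$ and $\beta^t$, and we use the same $\zeta^t$ throughout a phase. By that lemma,
$$M_t=\exp\Big(\frac1{2A}\sum_{j<\min\{t,T\}}\Big[e^{-\zeta^j_{i_j}/A}\beta^j_{i_j}-\frac{N^3q_j}n\Big]\Big)$$
is a supermartingale with $M_0=1$.

**Doubling forces $M$ to be large.** Suppose that $T<\infty$ and $\sup_tZ_t\le B$. Then $-1\le Y_t\le B-1$ for all $t$, and $\sum_jq_j/n\le B$.

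For $j<T-1$, the increment of $U$ is at most $2W$, so the truncation at $3W$ does not affect $\beta^j_{i_j}$. For $j=T-1$, the increment of $U$ is positive, so $-B\le\beta^j_{i_j}\le3W$. If the truncation acts at this last step, then $\beta^j_{i_j}+Y_T-Y_{T-1}\ge3W-B>2W$. In either case, $U_{T-1}+\beta^{T-1}_{i_{T-1}}+Y_T-Y_{T-1}>2W$. It follows that
$$\sum_{j<T}\beta^j_{i_j}\ge W-B.\tag{14}$$

Fix a phase that starts before $T$. Let $S_i$ be the sum of $\beta_i^j$ over its times $j<T$ with $i_j=i$. We bound $\sum_i|S_i|$. The time $T-1$ contributes at most $3W$. Over the remaining times, $S_i$ is the difference of the two sums in (13).

- The sums involving $x^*$ add up over $i$ to at most $2W$, and their negative parts add up to at most $2W+1$.
- The sums involving $y$ add up over $i$ to at most $B$, and their negative parts add up to at most $1$.

Therefore $\sum_i|S_i|\le3W+(6W+2)+(B+2)\le10W$.

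In phase $l$ we have $|e^{-\zeta_i/A}-1|\le2|\zeta_i|/A\le4\sqrt{N^3/A}\,(1-\delta)^{l/2}$, and $\zeta=0$ in the phase with zero gap. Also $\sum_l(1-\delta)^{l/2}\le2/\delta$. So inserting the weights $e^{-\zeta_i/A}$ changes the sum in (14) by at most
$$\frac{80W}\delta\sqrt{\frac{N^3}A}=\frac{40W\sqrt{\log N}}{N^{3/2}}\le\frac WN.$$
For large $N$, we conclude that
$$\log M_T\ge\frac{W-B-W/N-N^3B}{2A}\ge\frac{\log N}{10}.$$
Ville's inequality now gives
$$\mathbb P(T'<\infty)\le3/N+N^{-1/10}\le2N^{-1/10}.\tag{15}$$

**The overshoot.** Let $\xi=\sup_{t<T'}\max\{b_{i_t}(x^*,x^t),0\}/A$. By (5) and $U_t\ge0$,
$$\mathbb E\sum_{t\ge0}\frac{g_t+D_f(x^*,x^t)}n\le W.$$
Apply Lemma 4(b) with $y=x^t$ for each $t<T'$. A union bound gives $\mathbb P(\xi>2l+4)\le2^{-l}W/A\le2^{-l}\log N$. Since $e^{2/5}<2$, it follows that $\mathbb Ee^{\xi/5}\le C\log N$.

By (4), $V(x^{T'})\le2W+A\xi$. As $s=(\log N)/20$, this gives $(V(x^{T'})/W)^s\le2^se^{\xi/10}$. By Cauchy–Schwarz and (15), the expectation in the lemma is at most
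$$N^{(\log2)/20}\,(C\log N)^{1/2}\,(2N^{-1/10})^{1/2}.$$
This is at most $1$ for large $N$. ∎

### G. Proof of Theorem 2

Dividing $F$ and the $h_i$ by $R$ leaves the iterates unchanged, so assume $R=1$. Let $\bar W\ge N_0^{32}$. We first show that
$$\mathbb P\Big(\sup_tV(x^t)>2\bar W\Big)\le\exp\Big(-\frac{\log^2\bar W}{1280}\Big).\tag{16}$$

Put $t_0=0$ and $w_0=\sqrt{\bar W}$. Let $t_{l+1}$ be the first time after $t_l$ at which $V>2w_l$, and let $w_{l+1}=V(x^{t_{l+1}})$. Set $s_0=(\log w_0)/320$.

Apply Lemma 5 at time $t_l$ with $W=w_l$. Its exponent is at least $s_0$, so $w_l^{s_0}\mathbb 1\{t_l<\infty\}$ is a supermartingale in $l$. If $V$ ever exceeds $2\bar W$, then some $w_l$ exceeds $\bar W$. By Ville's inequality, this has probability at most $(w_0/\bar W)^{s_0}$, which proves (16).

Now let $\varepsilon=\omega n/k$. We may assume $\varepsilon<1$, since $g(x^k)\le1$. Put $k_0=\lceil4n\bar W/\varepsilon\rceil\le5n\bar W/\varepsilon$. By (6), a run started from any point with $V\le2\bar W$ has gap at most $\varepsilon$ after $k_0$ iterations with probability at least $1/2$. The Markov property and monotonicity give
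$$\mathbb P(g(x^k)>\varepsilon)\le\mathbb P\Big(\sup_tV(x^t)>2\bar W\Big)+2^{-\lfloor k/k_0\rfloor}.\tag{17}$$

For $\omega$ above an absolute constant $\omega_0$, choose $\bar W=\sqrt\omega$. The right side of (17) is then at most
$$\exp\Big(-\frac{\log^2\omega}{5120}\Big)+2^{1-\sqrt\omega/5}\le\exp\Big(-\frac{\log^2\omega}{6000}\Big).$$
For $1\le\omega\le\omega_0$, (6) and Markov's inequality give the bound $1/\omega\le\exp(-\log^2\omega/\log\omega_0)$. ∎

### H. Proof of Corollary 1

Both upper bounds follow from Theorem 2.

For the lower bound on $P(\omega)$, take $J=\lceil\log_2(88\omega)\rceil$, any integer $k\ge2^{30J}\omega n$, and $\varepsilon=\omega nR/k$. Theorem 1 applies, and $J\le C\log\omega$.

For the lower bound on $K$, take $J=\lfloor\sqrt{\log_2(1/\rho)}/160\rfloor$, which is positive when $\rho\le\rho_0$. The assumption on $\rho$ gives $\log_2(1/\rho)\le(\log_2(R/\varepsilon))^2$, and hence $\varepsilon\le2^{-30J}R$. Moreover $2^{-25000J^2}>\rho$. Theorem 1 therefore gives $K>2^JnR/(88\varepsilon)$. This implies the claim once $\rho_0$ is small enough. ∎

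### I. Proof of Remark 2

Let $R=1$, and let $\Delta\le1$ be the decrease of $F$ in a step from $x$ to $x^+$ that updates block $i$. By (4) with $w=x$, we have $D_i(x_i,x_i^+)\le\Delta$. For quadratic reference functions, $\sqrt{V(x)}$ is a weighted Euclidean norm of the vector $(x-x^*,\sqrt{g(x)})$. Hence $|\sqrt{V(x^+)}-\sqrt{V(x)}|\le\sqrt{2\Delta}$.

Let $X$ be the increment of $(\sqrt V+g)/9$. Then $|X|\le\sqrt\Delta/3$, and $\mathbb EX\le-\mathbb E\Delta/9$ by Jensen's inequality. So $\mathbb Ee^X\le1+\mathbb EX+\mathbb EX^2\le1$. Ville's inequality gives
$$\mathbb P\Big(\sup_tV(x^t)>2\bar W\Big)\le\exp\big((2-\sqrt{2\bar W})/9\big).$$
Now apply (17), which holds for every $\bar W\ge1$, with $\bar W=C\log^2(2/\rho)$ and $k=k_0\lceil\log_2(2/\rho)\rceil$. ∎

## References

[1] T. Gao, S. Lu, J. Liu and C. Chu, "Randomized Bregman coordinate descent methods for non-Lipschitz optimization," arXiv:2001.05202, 2020.

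[2] F. Hanzely and P. Richtárik, "Fastest rates for stochastic mirror descent methods," arXiv:1803.07374, 2018.

[3] B. Birnbaum, N. R. Devanur and L. Xiao, "Distributed algorithms via gradient descent for Fisher markets," in *Proc. ACM Conference on Electronic Commerce*, 2011.

[4] H. H. Bauschke, J. Bolte and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications," *Math. Oper. Res.*, vol. 42, 2017.

[5] H. Lu, R. M. Freund and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM J. Optim.*, vol. 28, 2018.

[6] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, vol. 22, 2012.

[7] P. Richtárik and M. Takáč, "Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function," *Math. Program.*, vol. 144, 2014.

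[8] Z. Lu and L. Xiao, "On the complexity analysis of randomized block-coordinate descent methods," *Math. Program.*, vol. 152, 2015.

[9] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont and J. Bolte, "Optimal complexity and certification of Bregman first-order methods," *Math. Program.*, vol. 194, 2022.

[10] J. M. Aguirre and D. M. Ostrovskii, "Entropy-smooth convex optimization cannot be accelerated," arXiv:2607.27476, 2026.

[11] S. Agrawal, S. T. Maguluri and M. Zubeldia, "Concentration of general stochastic approximation under heavy-tailed Markovian noise," arXiv:2605.20999, 2026.

[12] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM J. Optim.*, vol. 3, 1993.
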